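\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{The Exact Rate at Which Traces Determine a Gaussian Quadratic Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast tail bounds for $Q=X^\top MX$, where $X\sim N(\mu,I)$, are built from the quantities $\tr M^j$ and $\mu^\top M^j\mu$. We find how much these reveal. Their values for $j\le k$ fix the law of $Q$ to within $2^{-k}$ in total variation, up to a polynomial factor in $k$, with no assumption on the dimension, the spectrum or the mean. The base $1/2$ is optimal. For semidefinite $M$ the optimal base is $\bigl((71-17\sqrt{17})/8\bigr)^{1/2}\approx0.337$. An explicit sum of chi-square variables achieves the bases $0.621$ and $0.454$. When the traces are taken at the saddlepoint, the same rates hold for the relative error of every p-value, however small.
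\end{abstract}

\begin{keyword}
quadratic form \sep generalized non-central chi-square distribution \sep moment matching \sep total variation \sep tail bound
\end{keyword}

\end{frontmatter}

\section{Introduction and Background}

We ask how accurately the law of
\[
Q=X^\top MX\sim\sum_{j=1}^n\eta_j(Z_j+\delta_j)^2
\]
can be recovered without computing the eigenvalues $\eta_j$ of the real symmetric matrix $M$. Here $X\sim N(\mu,I)$, the $Z_j$ are independent standard normal variables, and the $\delta_j$ are the coordinates of $\mu$ in an eigenbasis. The information allowed is the \emph{trace data}
\[
\T_k(M,\mu)=\bigl(\tr M^j,\ \mu^\top M^j\mu\bigr)_{j=1}^k .
\]
When $\mu=0$, this is equivalent to the first $k$ moments of $Q$.

Kernel independence tests and variance-component tests in genomics have null laws of this type. A screening study involves too many large matrices to diagonalise them all. With this in mind, Gallagher, Aslett, Steinsaltz and Christ proved a family of bounds that use only $\T_2$ and the spectral norm. The basic one is as follows.

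\begin{thm}[Corollary 4 in \cite{GASC}]\label{old}
Let $L=\max_j|\eta_j|>0$. For $q>\E Q$ and $0<t<1/(2L)$,
\[
\log\PR(Q>q)\le\frac{-\log(1-2tL)-2tL}{2L^2}\tr M^2+\frac{2t^2}{1-2tL}\,\mu^\top M^2\mu-t(q-\E Q).
\]
\end{thm}

Higher Schatten norms are used in \cite{Mosh}, and extremal tails under one or two constraints are studied in \cite{SB,Hallman}. Practitioners often match a few moments to a chi-square law \cite{Imhof,LTZ}, or many moments to a gamma mixture \cite{LPB}. See \cite{Ahmed} for a survey and \cite{Bailly} for error bounds with two moments. These works leave open what the best possible use of $k$ traces can achieve.

General principles suggest slow convergence. The first $k$ moments of the normal law fix its distribution function only to order $k^{-1/2}$ \cite{LB}, and $k$ moments fix a spectral distribution only to order $1/k$ \cite{KV}. A central form of given finite rank is identified among central forms by finitely many cumulants \cite{NP}, but their number depends on the form. The closest precedent we know for a uniform exponential rate concerns a different family: two sums of independent indicators, with success probabilities at most $1/2$ and $k$ equal moments, are exponentially close in total variation \cite{DP}. For quadratic forms the difficulty is that the cumulant series has a finite radius of convergence, while the characteristic function may decay as slowly as $|y|^{-1/2}$.

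We show that the rate is nevertheless exponential, uniformly over all forms, and we identify it. If two spectra share $k$ traces, the difference of their counting functions vanishes or oscillates at least about $k$ times. Multiplicities are integers, so each oscillation requires eigenvalues, and each eigenvalue damps the characteristic function. An inequality for real-rooted polynomials gives the exact balance between these effects.

Section 2 states this inequality and the theorems that follow from it. Section 3 exhibits the forms that attain the rates. Section 4 discusses what remains open, and Section 5 contains the proofs.

\section{Main Results}

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $\TV$ is the largest difference between the probabilities of a Borel set. We treat two cases together:
\begin{align*}
\text{general case:}&\quad \I=\R, & g(\xi)&=1-\xi;\\
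\text{semidefinite case:}&\quad \I=[0,\infty), & g(\xi)&=(1-\xi)^2/(1+\xi).
\end{align*}
For $\gamma\in\{1/2,1/4\}$ put $\rho_\gamma=\max_{0\le\xi\le1}\sqrt\xi\,g(\xi)^\gamma$. Calculus gives the following values, all larger than $1/3$.
\[
\begin{array}{l|cc}
 & \rho_{1/2} & \rho_{1/4}\\ \hline
\text{general} & 1/2 & (4/27)^{1/4}=0.6204\ldots\\
\text{semidefinite} & \sqrt{(71-17\sqrt{17})/8}=0.3367\ldots & 0.4534\ldots
\end{array}
\]
In the theorems, the second row applies when $M$ is positive or negative semidefinite. The rates come from the next lemma.

\begin{lem}\label{poly}
Let $U$ be a monic polynomial with $d\ge1$ zeros, all simple and in $\I$. Then
\[
\sum_{U(x)=0}\frac1{|U'(x)|}\ \ge\ \frac{1}{11\,\rho_\gamma^{\,d}\,|U(i)|^{1+\gamma}} .
\]
\end{lem}

Our main result converts this into a statement about laws.

\begin{thm}\label{main}
Let $k\ge2$ and $\rho=\rho_{1/2}$.
\begin{enumerate}
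\item[(a)] If $Q$ and $\tilde Q$ are Gaussian quadratic forms, of any dimensions, with $\T_k(M,\mu)=\T_k(\tilde M,\tilde\mu)$, then
\[
\TV(Q,\tilde Q)\le Ck^4\rho^k .
\]
\item[(b)] There are two central forms with the same $\T_k$, dimension and spectral norm, both positive semidefinite in the semidefinite case, such that
\[
\sup_q\bigl|\PR(Q>q)-\PR(\tilde Q>q)\bigr|\ge ck^{-1}\rho^k .
\]
\end{enumerate}
\end{thm}

Thus any form with the right traces is an approximation of optimal exponential rate. Allowing fractional degrees of freedom gives an approximation that is easy to construct. Let $\alpha$ be the measure with mass $\eta_j^2$ at $\eta_j$ for each $j$, and let $\beta$ have mass $\eta_j^2\delta_j^2$ there. Then
\begin{equation}\label{cgf}
K(w):=\log\E\e^{wQ/2}=\frac w2\,\E Q+\int\frac{-\log(1-wx)-wx}{2x^2}\,\alpha(dx)+\frac{w^2}2\int\frac{\beta(dx)}{1-wx}.
\end{equation}
For $k=2m+1$, the data $\T_k$ give $\E Q$ and the moments of $\alpha$ and $\beta$ of orders $0,\dots,2m-1$. They therefore give the $m$-point Gauss quadrature rules of $\alpha$ and $\beta$. Such a rule is a positive measure with the same moments of these orders, and its nodes lie in the convex hull of the original support \cite{GM}. A measure with at most $m$ atoms is its own rule.

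Substituting the two rules in \eqref{cgf} defines the \emph{Gauss approximation} $\hat Q_k$. Up to a shift, it is a sum of at most $k-1$ independent terms. A node $x\ne0$ of weight $a$ contributes $x\chi^2_{a/x^2}$ if it comes from $\alpha$, and the non-central variable $x\chi^2_0(a/x^2)$ if it comes from $\beta$. A node at $0$ contributes a normal variable. For $k=3$ and $\mu=0$ this is the classical three-moment approximation \cite{Imhof}. Quadrature approximations of this kind to infinitely divisible laws appear in \cite{HK,FHK}. What is new here is a rate that does not depend on the law.

\begin{thm}\label{gauss}
For every form $Q$ and every odd $k\ge3$, $\ \TV(Q,\hat Q_k)\le Ck^4\rho_{1/4}^k$.
\end{thm}

Screening requires relative accuracy for very small p-values. No fixed $\T_k$ can provide this for all $q$, since it does not fix the largest eigenvalue. The remedy is to take the traces at the point where the Chernoff bound is optimised. Let $q\ge\E Q$ with $\PR(Q>q)>0$, and let $s\ge0$ solve $K'(s)=q/2$. After exponential tilting by $\e^{sQ/2}$, the variable $Q$ has the law of the form $Q_s$ with parameters
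\[
M_s=M(I-sM)^{-1},\qquad \mu_s=(I-sM)^{-1/2}\mu .
\]
Consequently $\PR(Q>q)=P[Q_s]$, where
\[
P[V]:=\e^{K(s)-sq/2}\,\E\bigl[\e^{-s(V-q)/2};\,V>q\bigr].
\]

\begin{thm}\label{rel}
Let $q$ and $s$ be as above.
\begin{enumerate}
\item[(a)] Let $k\ge2$, and let $\tilde Q$ be a form with $\log\E\e^{s\tilde Q/2}=K(s)$ and $\T_k(\tilde M_s,\tilde\mu_s)=\T_k(M_s,\mu_s)$. Then
\[
\Bigl|\frac{\PR(\tilde Q>q)}{\PR(Q>q)}-1\Bigr|\le Ck^5\rho_{1/2}^k .
\]
\item[(b)] Let $k\ge3$ be odd, and let $V$ be the Gauss approximation built from $\T_k(M_s,\mu_s)$. Then
\[
\Bigl|\frac{P[V]}{\PR(Q>q)}-1\Bigr|\le Ck^5\rho_{1/4}^k .
\]
\end{enumerate}
\end{thm}

Lower tails follow by changing the sign of $M$. For comparison, the usual saddlepoint formula \cite{Kuonen} uses two derivatives of $K$ at $s$, and its relative error generally has a non-zero limit in the far tail (see \cite{BP} for ratios of forms). Theorem \ref{rel} shows that further traces at $s$ remove this error geometrically, uniformly in $M$, $\mu$ and $q$.

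\begin{cor}
Let $k(\varepsilon)$ be the least $k$ for which there are upper and lower bounds on $\PR(Q>q)$ that depend only on $(q,n,L,\T_k)$, hold for all forms, and never differ by more than $\varepsilon$. As $\varepsilon\to0$,
\[
k(\varepsilon)=\log_2(1/\varepsilon)+O\bigl(\log\log(1/\varepsilon)\bigr).
\]
If only semidefinite forms are considered, the leading term is divided by $\log_2(1/\rho_{1/2})\approx1.57$.
\end{cor}
\noindent\textit{Proof:} Take the supremum and infimum of $\PR(Q>q)$ over the forms with the given data. Theorem \ref{main}(a) bounds their difference. Any valid pair of bounds must enclose both forms of Theorem \ref{main}(b). \qed

The next corollary covers the matrix powers treated in \cite{GASC}.

\begin{cor}
Let $f$ be a polynomial of degree $p$ with $f(0)=0$, and let $k\ge2$. Then $\T_{pk}(M,\mu)$ fixes the law of $X^\top f(M)X$ to within $Ck^4\rho_{1/2}^k$ in total variation, with the semidefinite rate if $f\ge0$.
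\end{cor}
\noindent\textit{Proof:} The entries of $\T_k(f(M),\mu)$ are linear combinations of those of $\T_{pk}(M,\mu)$. \qed

\section{Examples}

The hardest spectra come from the Chebyshev polynomial $T_n$. Chebyshev spectra also give the polynomial-rate lower bounds for eigenvalue estimation in \cite{KV,AOSS}.

Let $n=k+1$. Take $b=0$ in the general case and $b=1$ in the semidefinite case. Let $M_\pm$ be diagonal, with the zeros of $T_n(x-b)\pm1$ as eigenvalues, counted with multiplicity. These lie in $[b-1,b+1]$. The two polynomials differ only in their constant terms, so $\tr M_+^j=\tr M_-^j$ for $j\le k$.

Let $Q_\pm$ be the corresponding central forms, and let $\phi_\pm(y)=\E\e^{iyQ_\pm/2}$. For $w=iy$ with $y>0$, define $\zeta=\sqrt\xi\,\e^{i\vartheta}$ in the unit disc by $(\zeta+1/\zeta)/2=1/w-b$. Then
\[
\det(I-wM_\pm)=\Bigl(\frac w{2\zeta}\Bigr)^n(1\pm\zeta^n)^2 .
\]
The real and imaginary parts of the equation for $\zeta$ read
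\[
(1+\xi)\cos\vartheta=-2b\sqrt\xi,\qquad (1-\xi)\sin\vartheta=2\sqrt\xi/y .
\]
So $|2\zeta/w|=g(\xi)$ in both cases, and
\begin{equation}\label{cheb}
|\phi_+(y)-\phi_-(y)|=\frac{2\bigl(\xi g(\xi)\bigr)^{n/2}}{|1-\zeta^{2n}|}\ge\bigl(\xi g(\xi)\bigr)^{n/2}.
\end{equation}
As $y$ ranges over $(0,\infty)$, $\xi$ ranges over $(0,1)$. Hence the right side equals $\rho_{1/2}^n$ at a frequency $y_0$ that does not depend on $n$.

When $b=0$ and $k$ is even, the discrepancy is visible at the common mean. Here $\zeta=i\sqrt\xi$ and $y=2\sqrt\xi/(1-\xi)$, and Fourier inversion gives
\[
\bigl|\PR(Q_+>0)-\PR(Q_->0)\bigr|=\frac1\pi\int_0^1\frac{(\xi(1-\xi))^{n/2-1}(1+\xi)}{1+\xi^n}\,d\xi\ \sim\ \frac{3\cdot2^{-k}}{\sqrt{2\pi k}} .
\]
For $k=2$ the spectra are $\pm(1,-\frac12,-\frac12)$, and the two probabilities are $1-1/\sqrt3$ and $1/\sqrt3$. Since $s=0$ at this threshold, the base $1/2$ is also optimal in Theorem \ref{rel}(a).

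\section{Conclusions}

In the worst case, each further order of trace data is worth one binary digit of a probability, and about $1.57$ digits for a semidefinite matrix. This holds although the spectrum itself is poorly determined: in Section 3 the largest eigenvalues of $M_\pm$ differ by order $k^{-2}$.

We have not optimised the constants or the powers of $k$, so the results do not yet give useful numerical certificates for small $k$. We do not claim that the rates in Theorem \ref{gauss}, or the semidefinite rate in Theorem \ref{rel}, are sharp. An efficient construction attaining $\rho_{1/2}$ would be of interest. Finally, the traces are assumed exact, and the effect of estimating them remains to be studied.

\section{Proofs of Main Results}

\noindent\textbf{Proof of Lemma \ref{poly}}

Let $x_1<\dots<x_d$ be the zeros, and let $A$ be the sum to be bounded. Partial fractions give $1/|U(i)|\le A$. Define the monic polynomial
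\[
V(z)=U(z)\Bigl(1-\frac1A\sum_{j=1}^d\frac1{|U'(x_j)|\,(z-x_j)}\Bigr).
\]
Then $|V(i)|\le2|U(i)|$. The values $V(x_j)$ alternate between $\pm1/A$, and $V(x_d)=-1/A$. So for each $\theta\in(0,\pi)$ the polynomial $V-A^{-1}\cos\theta$ has $d$ real zeros $x_j(\theta)>x_1$. Define $a>0$ by $2a^d=1/A$, and for $\Im z>0$ put
\[
\Psi(z)=\exp\Bigl(\frac1{\pi d}\int_0^\pi\sum_{j=1}^d\log\bigl(z-x_j(\theta)\bigr)\,d\theta\Bigr).
\]
This function maps the upper half-plane into itself. It extends holomorphically outside a compact interval of $[x_1,\infty)$, is negative on $(-\infty,x_1)$, and equals $z+O(1)$ at infinity. Moreover
\[
d\log|\Psi(z)|=\frac1\pi\int_0^\pi\log|V(z)-2a^d\cos\theta|\,d\theta .
\]
Since $\int_0^\pi\log|v-2\cos\theta|\,d\theta\ge0$ for every complex $v$, we have $|\Psi|\ge a$. Writing $\Psi(i)=R\e^{i\vartheta}$, we also have $R^d\le|V(i)|+1/A\le3|U(i)|$.

We now compose with the Joukowski map, a device from the spectral theory of Jacobi matrices \cite{DS}. The function $H=\Psi+a^2/\Psi$ has non-negative imaginary part in the upper half-plane. Its Nevanlinna representation is
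\[
H(z)=z+h_0+\int\frac{\tau(dx)}{x-z},
\]
with $h_0$ real and $\tau$ a finite positive measure of compact support in $[x_1,\infty)$. Hence $\Im H(i)\ge1$. With $\xi=a^2/R^2$, this says
\begin{equation}\label{im}
R(1-\xi)\sin\vartheta\ge1 .
\end{equation}
In the semidefinite case, $x/(1+x^2)\le1/(x+\varepsilon)$ on the support of $\tau$ for small $\varepsilon>0$. Therefore $\Re H(i)\le H(-\varepsilon)+\varepsilon\le-2a+\varepsilon$. It follows that $(1+\xi)|\cos\vartheta|\ge2\sqrt\xi$, that is, $\sin\vartheta\le(1-\xi)/(1+\xi)$.

In both cases \eqref{im} now gives $Rg(\xi)\ge1$. Thus $a=\sqrt\xi R\le\rho_\gamma R^{1+\gamma}$, and
\[
1/A=2a^d\le2\rho_\gamma^d\bigl(3|U(i)|\bigr)^{1+\gamma}\le11\rho_\gamma^d|U(i)|^{1+\gamma}.
\]
\qed

\medskip
\noindent\textbf{From polynomials to measures}

For a compactly supported finite signed measure $\sigma$ and a finite set $S\subset\R$, write
\[
G_\sigma(z)=\int\frac{\sigma(dx)}{z-x},\qquad\|\sigma\|=\int\frac{|\sigma|(dx)}{1+x^2},\qquad U_S(z)=\prod_{x\in S}(z-x).
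\]
From now on $\rho=\rho_\gamma$.

\begin{lem}\label{meas}
There is an absolute constant $c_0>0$ with the following property. Let $\ell\ge2$, and let $\tau,\tilde\tau$ be compactly supported finite positive measures with equal moments of orders $0,\dots,\ell-1$. Let disjoint Borel sets $P_+$ and $P_-$ carry the positive and negative parts of $\sigma=\tau-\tilde\tau$.

Suppose that from every set $S$ of $\ell+1$ points lying alternately in $P_+$ and $P_-$ one can delete at most three points, so that the remainder $S'$ lies in $\I$ and $|U_{S'}(i)|^\gamma\le E$. If $0<\rho^\ell E\le c_0$, then
\[
|G_\sigma(z)|\le C\rho^\ell E\,\|\tau\|\qquad\text{for }|z-i|\le1/\ell .
\]
\end{lem}

\noindent\textit{Proof:} We first show that every such $S$ satisfies
\begin{equation}\label{dd}
|U_S(i)|\sum_{x\in S}\frac1{(1+x^2)|U_S'(x)|}\ge\frac{c}{\rho^\ell E}.
\end{equation}
Let $B=(2/\rho)^{1/\gamma}$, $S''=S'\cap[-B,B]$ and $j=|S'\setminus S''|$. Then
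\[
E\ge(2/\rho)^j|U_{S''}(i)|^\gamma .
\]
If $S''$ were empty we would have $\rho^\ell E\ge\rho^2>1/9$, which we exclude by the choice of $c_0$. Let $x\in S''$. For $y\in S'\setminus S''$ we have $|x-y|\le2|y-i|$, and for the deleted points $y$ we have $|x-y|\le(B+1)|y-i|$. Keep only the terms $x\in S''$ in \eqref{dd} and apply Lemma \ref{poly}. The left side is at least
\[
c\,2^{-j}|U_{S''}(i)|\sum_{x\in S''}\frac1{|U_{S''}'(x)|}\ \ge\ c\,2^{-j}\rho^{-|S''|}|U_{S''}(i)|^{-\gamma}\ \ge\ \frac{c\,\rho^{-|S'|}}{E}.
\]
As $|S'|\ge\ell-2$, this proves \eqref{dd}.

Now fix $z$ and assume $\sigma\ne0$. The mean of an integrable random vector lies in the convex hull of its values. So we may replace $\sigma$ by a finitely supported measure, positive on $P_+$ and negative on $P_-$, without changing $G_\sigma(z)$, $\|\sigma\|$ or the $\ell$ vanishing moments. The measures on this finite set with these signs, these moments and this norm form a polytope defined by $\ell+1$ equations. A vertex has at most $\ell+1$ atoms.

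A non-zero measure with at most $\ell+1$ atoms that annihilates all polynomials of degree less than $\ell$ is a multiple of a divided difference. Its support $S$ has exactly $\ell+1$ points, and its masses are $\kappa/U_S'(x)$ for some $\kappa$, so they alternate in sign. Its Cauchy transform is $\kappa/U_S(z)$. Also
\[
|U_S(z)|\ge(1-1/\ell)^{\ell+1}|U_S(i)|\ge|U_S(i)|/8 .
\]
By \eqref{dd} and convexity, $|G_\sigma(z)|\le C\rho^\ell E\|\sigma\|$.

Finally, $\|\tilde\tau\|-\|\tau\|=\Im G_\sigma(i)$. Hence
\[
\|\sigma\|\le2\|\tau\|+|G_\sigma(i)|\le2\|\tau\|+Cc_0\|\sigma\| .
\]
For small $c_0$ this gives $\|\sigma\|\le4\|\tau\|$. \qed

\medskip
\noindent\textbf{Comparison of the cumulant generating functions}

We treat two settings at once. In the \emph{matrix setting}, $\tilde Q$ is as in Theorem \ref{main}(a) and $\gamma=1/2$. In the \emph{Gauss setting}, $\tilde Q=\hat Q_k$ and $\gamma=1/4$. A tilde marks the objects belonging to $\tilde Q$. We may assume $M\ne0$.

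For $x\ne0$ let $N(x)=\int_{\{y:\,y/x\ge1\}}y^{-2}\alpha(dy)$. This is the number of eigenvalues at or beyond $x$ on the same side of $0$. In the Gauss setting $\tilde N$ need not take integer values. Let $\nu$ have density $|x|N(x)$, together with mass $\alpha(\{0\})/2$ at $0$, and put $\omega=\nu+\beta$. The identity
\[
-\log(1-w\eta)-w\eta=w^2\int_0^\eta\frac{x\,dx}{1-wx}
\]
turns \eqref{cgf} into
\begin{equation}\label{canon}
K(w)=\frac w2\,\E Q+\frac{w^2}2\int\frac{\omega(dx)}{1-wx}=\frac w2\bigl(\E Q+G_\omega(1/w)\bigr).
\end{equation}
For a matrix it also gives
\begin{equation}\label{det}
\det(I-wM)=\exp\bigl(-w\tr M-wG_\nu(1/w)\bigr),\qquad\e^{\|\nu\|}=\prod_j|\eta_j-i| .
\end{equation}
The pairs $\nu,\tilde\nu$ and $\beta,\tilde\beta$ each have equal moments of orders $0,\dots,k-2$. For $y>0$ set
\[
\phi(y)=\e^{K(iy)},\qquad D(y)=K(iy)-\tilde K(iy),
\]
\[
\Lambda(y)=-\log|\phi(y)|=\frac{y^2}2\int\frac{\omega(dx)}{1+y^2x^2}.
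\]

\begin{lem}\label{key}
There is an absolute $k_0$ such that, if $k\ge k_0$ and $\e^{-\Lambda(y)}\ge k^3\rho^k$, then
\[
|D(y)|+k^{-1}y|D'(y)|\le Ck\rho^k\Lambda(y)\,\e^{\Lambda(y)} .
\]
\end{lem}

\noindent\textit{Proof:} By scaling we may take $y=1$, and by a change of sign we may take $M$ positive semidefinite in the semidefinite case. Write $\Lambda=\Lambda(1)=(\|\nu\|+\|\beta\|)/2$. The hypothesis gives $\Lambda\le2k$ and $\rho^k\e^\Lambda\le k^{-3}$. By \eqref{canon}, conjugation and Cauchy's estimate, it is enough to prove
\begin{equation}\label{goal}
|G_{\nu-\tilde\nu}(z)|+|G_{\beta-\tilde\beta}(z)|\le Ck\rho^k\Lambda\e^\Lambda\qquad\text{for }|z-i|\le1/k .
\end{equation}

\emph{Step 1: $\nu-\tilde\nu$ in the matrix setting.} Take $P_\pm=\{x\ne0:\pm(N-\tilde N)(x)>0\}$. Let $S$ alternate between $P_+$ and $P_-$, and suppose its $p$ largest points $x_1<\dots<x_p$ are positive. Both $N$ and $\tilde N$ are integer valued and non-increasing on $(0,\infty)$. So if $x_j\in P_+$ and $j<p$, then
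\[
N(x_j)-N(x_{j+1})\ge(N-\tilde N)(x_j)-(N-\tilde N)(x_{j+1})\ge2 .
\]
If $x_p\in P_+$, then $N(x_p)\ge1$. Summing gives $N(x_1)\ge p-1$.

Thus, once the largest positive point of $S$ is deleted, the $j$th largest remaining positive point is at most the $j$th largest eigenvalue. The same holds on the negative side. After at most two deletions, \eqref{det} gives $|U_{S'}(i)|\le\e^{\|\nu\|}$.

In the semidefinite case, suppose only that $M$ has at most one negative eigenvalue. The same count shows that $S$ has at most two negative points, so a third deletion ensures $S'\subset[0,\infty)$. In both cases Lemma \ref{meas}, with $\ell=k-1$ and $E=\e^{\|\nu\|/2}$, gives
\begin{equation}\label{central}
|G_{\nu-\tilde\nu}(z)|\le C\rho^k\|\nu\|\,\e^{\|\nu\|/2}.
\end{equation}

\emph{Step 2: $\beta-\tilde\beta$ in the matrix setting.} We encode the mean as a rank-one perturbation. If $\beta=0$ then $\tilde\beta=0$, so assume $h:=\|\beta\|=-\Im G_\beta(i)>0$. Choose $\lambda=\Re G_\beta(i)\pm h$, with the sign that makes $|\lambda|\ge h$. Then $|\lambda-G_\beta(i)|=\sqrt2\,h$. Put
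\[
M^\circ=M+\lambda^{-1}(M\mu)(M\mu)^\top,
\]
and define $\tilde M^\circ$ from $\tilde M,\tilde\mu$ with the same $\lambda$. Then
\begin{equation}\label{rank}
\det(I-M^\circ/z)=\det(I-M/z)\bigl(1-G_\beta(z)/\lambda\bigr).
\end{equation}
Since $G_{\beta-\tilde\beta}(z)=O(z^{-k})$ at infinity, $M^\circ$ and $\tilde M^\circ$ share their first $k-1$ traces. Taking $z=i$ shows that $\|\nu^\circ\|\le\|\nu\|+\log\sqrt2$. In the semidefinite case $M^\circ$ has at most one negative eigenvalue. So Step 1 applies to this pair, with $k-1$ in place of $k$. By \eqref{det}, \eqref{central} and \eqref{rank},
\[
\frac{\lambda-G_{\tilde\beta}(z)}{\lambda-G_\beta(z)}=\exp\Bigl(\frac{G_{\nu^\circ-\tilde\nu^\circ}(z)-G_{\nu-\tilde\nu}(z)}{z}\Bigr)=1+O\bigl(k\rho^k\e^\Lambda\bigr).
\]
On our disc $|G_\beta(z)-G_\beta(i)|\le h/(k-1)$, so $|\lambda-G_\beta(z)|\le2h\le4\Lambda$. This proves \eqref{goal}.

\emph{Step 3: the Gauss setting.} For $\nu-\tilde\nu$ take $P_\pm$ as in Step 1, adding $0$ to $P_-$. Each drop of $N$ considered there is still positive, hence at least $1$. For $\beta-\tilde\beta$ let $P_\pm$ be the sets of positive and negative atoms. Every point of $P_+$ is then an eigenvalue.

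In both cases $N(x_1)\ge(p-1)/2$. After at most two deletions, each eigenvalue needs to dominate at most two points of $S'$, so $|U_{S'}(i)|^{1/4}\le\e^{\|\nu\|/2}\le\e^\Lambda$. In the semidefinite case all points are non-negative. Lemma \ref{meas} gives \eqref{goal}. \qed

\medskip
\noindent\textbf{Proof of Theorems \ref{main}(a) and \ref{gauss}}

We may assume that $k$ is large. We sum Lemma \ref{key} over dyadic blocks of frequencies. First we record three estimates that hold for both $Q$ and $\tilde Q$.

The function $\Lambda$ increases, $\Lambda(y)/y^2$ is non-increasing, and \eqref{canon} gives $|K''(iy)|\le2\Lambda(y)/y^2$. Also $\Im K'(iy)=\Lambda'(y)\le2\Lambda(y)/y$. Hence, with $\theta_T=\Re K'(iT)$,
\begin{equation}\label{phase}
T|K'(iy)-\theta_T|\le8\Lambda(T)\qquad(T\le y\le4T).
\end{equation}
For a function $F$ and a real $\theta$, define
\[
[F]_{T,\theta}=\sup_{T\le y\le4T}\bigl(|F(y)|+T|F'(y)-i\theta F(y)|\bigr).
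\]
Then \eqref{phase} gives
\begin{equation}\label{single}
[\phi]_{T,\theta_T}\le\bigl(1+8\Lambda(T)\bigr)\e^{-\Lambda(T)} .
\end{equation}
The third estimate is
\begin{equation}\label{growth}
y\Lambda'(y)\ge\min\{\Lambda(y),1/4\}.
\end{equation}
To prove it, let $L$ be the largest modulus in the support of $\alpha+\beta$. We have $\alpha(\R)\ge L^2$. This is clear for a matrix, and Gauss rules preserve the mass without increasing $L$. If $yL\le1$, then
\[
y\Lambda'(y)=y^2\int\frac{\omega(dx)}{(1+y^2x^2)^{2}}\ge\Lambda(y).
\]
If $yL\ge1$, the $\alpha$ term of \eqref{cgf} alone contributes $\frac12\int y^2(1+y^2x^2)^{-1}\alpha(dx)\ge1/4$.

Let $y_*$ solve $\e^{-\Lambda(y_*)}=k^3\rho^k$, so that $\Lambda(y_*)\le2k$. Let $\Delta=\phi-\tilde\phi=\phi(1-\e^{-D})$. For $y\le y_*$, Lemma \ref{key} gives $|D|\le1$ and $y|D'|\le C$. Let $T$ range over the integer powers of $2$.

\emph{Blocks with $4T\le y_*$.} Lemma \ref{key} and \eqref{phase} give $[\Delta]_{T,\theta_T}\le Ck^2\rho^k\Lambda(4T)$. By \eqref{growth}, the values $\Lambda(4T)$ grow at least geometrically until they reach $1/4$, and then by at least a constant at each step. Their sum over these blocks is $O(k^2)$.

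\emph{Blocks with $T\le y_*<4T$.} There are at most two. On $[T,y_*]$ the preceding bound applies. On $[y_*,4T]$ both $|\phi|$ and $|\tilde\phi|$ are at most $\e k^3\rho^k$, and
\[
T|\tilde K'(iy)-\theta_T|\le6\tilde\Lambda(y_*)+T|D'(y_*)|+8\Lambda(T)\le Ck .
\]
Together with \eqref{phase}, the two kinds of block give
\begin{equation}\label{low}
\sum_{T\le y_*}[\Delta]_{T,\theta_T}\le Ck^4\rho^k .
\end{equation}

\emph{Blocks with $T>y_*$.} Here we treat $\phi$ and $\tilde\phi$ separately. By \eqref{single} and \eqref{growth},
\begin{equation}\label{high}
\sum_{T>y_*}\bigl(1+\Lambda(T)\bigr)^j[\phi]_{T,\theta_T}\le Ck^{4+j}\rho^k\qquad(j=0,1).
\end{equation}
The same holds with tildes, because $|\tilde\Lambda(y_*)-\Lambda(y_*)|\le1$.

Fix a smooth $\psi$, supported in $[1,4]$, with $\sum_T\psi(y/T)=1$ for $y>0$. By the Cauchy--Schwarz inequality and Plancherel's theorem, the inverse Fourier transform of a function $F_0$ has $L^1$ norm at most $C(T^{-1/2}\|F_0\|_2+T^{1/2}\|F_0'\|_2)$. Apply this to $F_0(y)=\e^{-i\theta y}\psi(y/T)F(y)$. It shows that $\psi(y/T)F(y)$ is the Fourier transform of a function with $L^1$ norm at most $C[F]_{T,\theta}$.

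Negative frequencies follow by conjugation. Summing \eqref{low} and \eqref{high}, we find that $\Delta$ is the Fourier transform of a function with $L^1$ norm at most $Ck^4\rho^k$. This is the required bound on $\TV$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(b)}

Append the eigenvalue $2$ to both matrices $M_\pm$ of Section 3, so that their spectral norms agree. This multiplies the difference in \eqref{cheb} by $(1+4y^2)^{-1/4}$. Integration by parts then gives
\[
c\rho^k\le|\phi_+(y_0)-\phi_-(y_0)|\le\frac{y_0}2\int_\R\bigl|\PR(Q_+>q)-\PR(Q_->q)\bigr|\,dq .
\]
Each $|Q_\pm|$ is at most twice a $\chi^2_{k+2}$ variable. So for a large absolute constant $C_1$, the region $|q|>C_1k$ contributes at most $c\rho^k/2$ to the right side. The remaining interval has length $2C_1k$, and the claim follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{rel}}

In part (a) put $V=\tilde Q_s$, so that $P[V]=\PR(\tilde Q>q)$. In both parts define
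\[
u=s\sqrt{K''(s)},\qquad Y=\frac{Q_s-q}{2\sqrt{K''(s)}},\qquad\tilde Y=\frac{V-q}{2\sqrt{K''(s)}} .
\]
The ratio to be estimated is $\tilde J/J$, where $J=\E[\e^{-uY};Y>0]$ and $\tilde J$ is defined likewise.

From here on $K,\omega,\phi,\Lambda,\theta_T$ refer to $Y$, and their tilde versions to $\tilde Y$. The common shift only removes the linear term from \eqref{canon}, so \eqref{phase}--\eqref{high} remain valid. Both variables have mean $0$ and variance $\omega(\R)=\tilde\omega(\R)=1$. The rescaled eigenvalues have squares summing to at most $2$. They exceed $-1/u$, because $\eta/(1-s\eta)>-1/s$. Hence $\omega$ and $\tilde\omega$ are supported where $|x|\le\sqrt2$ and $x\ge-1/u$.

\emph{Step 1: $J\ge c/(1+u)$.} We have $\E Y^4=3+12\int x^2\omega(dx)\le27$. H\"older's inequality gives $\E Y_+=\E Y_-\ge1/11$. Let $\varepsilon=1/(22(1+u))$. By the Cauchy--Schwarz inequality, $\PR(Y>\varepsilon)$ and $\PR(Y<0)$ are both at least $22^{-2}$. So the ramp $r(x)=\min\{x_+/\varepsilon,1\}$ satisfies $\E|r(Y)-\E r(Y)|\ge22^{-2}$.

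Regard $Y$ as a function of a standard normal vector. Pisier's inequality \cite{Pisier} states that $\E|F-\E F|\le\sqrt{\pi/2}\,\E|\nabla F|$ for locally Lipschitz $F$. Therefore
\[
c\le\bigl(\E\,r'(Y)|\nabla Y|\bigr)^2\le\E\,r'(Y)\cdot\E\,r'(Y)|\nabla Y|^2 .
\]
Split $Y=Y_1+Y_2$ into its orthogonal linear and centred quadratic parts. Gaussian integration by parts gives
\[
\E\,r'(Y)|\nabla Y|^2=\E\,r(Y)(Y_1+2Y_2)\le2 .
\]
Thus $\PR(0<Y<\varepsilon)\ge c\varepsilon$, and $J\ge\e^{-u\varepsilon}c\varepsilon\ge c/(1+u)$.

\emph{Step 2: $|J-\tilde J|\le Ck^5\rho^k/(1+u)$.} For $u\le1$ this follows from the total variation bounds. For $u>1$ we use the inversion formula
\[
uJ=\frac1\pi\Re\int_0^\infty\frac{u}{u+iy}\,\phi(y)\,dy,
\]
which converges absolutely by \eqref{growth}. Estimating directly, or integrating by parts once against $\e^{i\theta y}$, gives
\begin{equation}\label{block}
\Bigl|\int\psi(y/T)\frac u{u+iy}F(y)\,dy\Bigr|\le C\min\{T,u,|\theta|^{-1}\}\,[F]_{T,\theta}.
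\end{equation}
We claim that, with or without tildes,
\begin{equation}\label{drift}
\min\{T,u,|\theta_T|^{-1}\}\le24\bigl(1+\Lambda(T)\bigr).
\end{equation}
Let $\omega_T(dx)=\frac12T^2(1+T^2x^2)^{-1}\omega(dx)$, a measure of mass $\Lambda=\Lambda(T)$. Differentiating \eqref{canon} gives
\[
-\theta_T=\int x\,\frac{3+T^2x^2}{1+T^2x^2}\,\omega_T(dx)\ge\int x_+\,\omega_T(dx)-\frac{3\Lambda}u .
\]
The variance is
\[
1=2\int(T^{-2}+x^2)\,\omega_T(dx)\le\frac{2\Lambda}{T^2}+\frac{2\Lambda}{u^2}+2\sqrt2\int x_+\,\omega_T(dx).
\]
If $T$ and $u$ both exceed $24(1+\Lambda)$, these inequalities give $\int x_+\,d\omega_T\ge1/3$ and $-\theta_T\ge1/5$. This proves \eqref{drift}.

For large $k$, apply \eqref{block} to $\Delta$ on the blocks $T\le y_*$, where $\Lambda(T)\le2k$. On the other blocks apply it to $\phi$ and $\tilde\phi$ separately. Then \eqref{low}, \eqref{high} and \eqref{drift} yield $u|J-\tilde J|\le Ck^5\rho^k$.

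For the finitely many remaining $k$, it is enough to bound $uJ$ and $u\tilde J$ by a constant. By \eqref{single}, \eqref{block} and \eqref{drift},
\[
uJ\le C\sum_{T<1}T+C\sum_{T\ge1}\bigl(1+\Lambda(T)\bigr)^2\e^{-\Lambda(T)} .
\]
This is bounded, by \eqref{growth} and $\Lambda(1)\ge1/6$. The same holds for $u\tilde J$.

Dividing the estimate of Step 2 by that of Step 1 proves the theorem. \qed

\end{document}
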